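# Optimal Self-Enforcing Distributed Control of Linear Quadratic Mean Field Social Systems on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the lowest social cost that selfish agents can sustain in a clustered linear quadratic mean field system on a finite horizon. Each agent observes, and is coupled to, the clusters that precede its own in a directed graph. Its input may be masked by a hidden isotropic actuator noise. We assume comparable cluster sizes, injective input matrices, and that every cluster on a directed cycle is sensitive to a predecessor on such a cycle. The best cost per agent among distributed $\varepsilon$-Nash equilibria then converges, as the population grows and then $\varepsilon\to0$, to the value of an explicit deterministic convex program. Nonlinear and history dependent strategies are allowed. A cluster on no cycle must act selfishly. A cluster on a cycle can be given any mean behavior, at a price expressed through the inverse Mills ratio. The limit is attained by individual quotas, backed by sanctions relayed through the plant. If every cluster with an outgoing edge lies on a cycle, the social optimum is asymptotically self-enforcing in the absence of hidden noise. With a common level of hidden noise, the loss on such graphs is at most logarithmic in the optimal cost.

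## I. Introduction

Mean field theory offers two designs for a large population. Mean field games [2], [3] produce strategies from which no agent gains much by deviating. Mean field social control [4], [5] produces strategies that nearly minimize the total cost, provided that the agents obey. The gap between the two is studied in [6], [7], and [8] closes it by letting a regulator change the individual costs. In applications such as production or resource allocation, the agents are often selfish and no regulator is available.

Liang, Wang and Zhang [1] consider social control for $K$ clusters connected by a directed graph, where an agent observes the individual members of neighboring clusters. They construct an asymptotically optimal distributed controller. It uses only averages of these observations, and the order of its error does not depend on the graph. This leaves open what the graph and the individual observations can accomplish. We study their use for enforcement: how low can the social cost be if the distributed controller must also be an approximate equilibrium?

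Two lines of work bear on this question. When controls are observed, trigger strategies sustain cooperation [9], and such equilibria have no counterpart in the mean field limit [10]. When controls are masked by noise, Lacker [11] and Lacker and Le Flem [12] prove that closed-loop approximate equilibria on a finite horizon converge to weak mean field equilibria. Cardaliaguet and Rainer [13] show that this fails for ergodic costs, where the social optimum can be sustained. The theorems of [11], [12] require compact action sets and do not cover linear quadratic models. To our knowledge, the best equilibrium cost of such a model on a finite horizon was unknown, even for one cluster.

We show that it is asymptotically equal to

$$
W=\min_a\Big\{\sum_q\pi_q\big(V_q[a]+\varphi_{\sigma_q}(\|h_q[a]\|)\big):\ h_q[a]=0\text{ for every } q\text{ on no directed cycle}\Big\}.
$$

Here $a$ lists the mean controls of the clusters and $\pi_q$ is the population share of cluster $q$. The term $V_q[a]$ is the cost of a selfish best response, $h_q[a]$ is the mean departure from that response, and $\sigma_q$ is the level of hidden noise. Obedient agents would pay $r^2$ for a departure of size $r$. Selfish agents must pay $\varphi_\sigma(r)$, where $\varphi_0(r)=r^2$ and, for $\sigma>0$ and a standard normal variable $X$,

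$$
\varphi_\sigma\big(\sigma\,\mathbb E[X\mid X\ge\theta]\big)=-2\sigma^2\log\mathbb P(X\ge\theta),\qquad\theta\in\mathbb R .
$$

Under assumptions (A1)–(A3) of Section II, our contributions are the following.

- Every approximate equilibrium obeys the cycle constraint and pays at least this price, up to an explicit error (Theorem 1).
- A distributed controller meets these bounds asymptotically, in all clusters at once and for every feasible $a$ (Theorem 2). Hence $W$ is the exact limit (Theorem 3).
- In the model of [1], where all $\sigma_q=0$, the social optimum is asymptotically self-enforcing for all data if and only if every cluster with an outgoing edge lies on a cycle. For these graphs and a common $\sigma>0$, we bound the loss logarithmically and find its small-noise expansion (Corollary 1).

Several ideas are borrowed. Statistical review of an agent goes back to Radner [14], and enforcement by a community or along a network to Kandori [15] and Renault and Tomala [16]. Elliott and Golub [17] relate efficiency in static public goods problems to cycles. The small average influence of a noisy player is the mechanism of [18] and [11]. Reading incentives from the volatility of a continuation value follows Sannikov [19]. The function used in Lemma 5 is a transform of the Gaussian isoperimetric profile, used as in the martingale argument of Barthe and Maurey [20].

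Section II states the problem and Section III introduces the convex program. Section IV proves the lower bound. Section V constructs the controller and proves its asymptotic optimality. Section VI concludes.

*Notations:* We write $|x|_Q^2=x^TQx$, $\|\cdot\|$ for the norm of $L^2(0,T)$, and $B^+=(B^TB)^{-1}B^T$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Time integrals without limits are over $[0,T]$. The symbol $\operatorname{avg}_i$ denotes the average over the cluster under discussion. Positive constants $c,C$ do not depend on $N$ and may change between lines.

## II. Problem Formulation

### A. Network topology

There are $N$ agents in clusters $\mathcal I_1,\dots,\mathcal I_K$ of sizes $N_1,\dots,N_K$. The clusters are the nodes of a directed graph, in which self-loops are allowed. An edge $(p,q)$ means that cluster $q$ observes cluster $p$, and $\mathcal N_q$ is the set of such $p$. The weight $m_{qp}$ is nonzero exactly when $(p,q)$ is an edge.

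Let $\mathcal V^\circ$ be the set of clusters that lie on a directed cycle. A self-loop counts as a cycle.

### B. Dynamics and costs

Let $x_q^K=N_q^{-1}\sum_{i\in\mathcal I_q}x_i$ and $z_q=K^{-1}\sum_pm_{qp}x_p^K$. Agent $i\in\mathcal I_q$ has state $x_i\in\mathbb R^n$, control $u_i\in\mathbb R^m$, and

$$
dx_i=(A_qx_i+B_qu_i+G_qz_q)dt+d\omega_i,\qquad \omega_i=\Sigma_qw_i+\sigma_qB_q\beta_i, \tag{1}
$$

$$
J_i=\mathbb E\Big[\int\big(|x_i-\Gamma_qz_q|^2_{Q_q}+|u_i|^2\big)dt+|x_i(T)-\Gamma_qz_q(T)|^2_{H_q}\Big]. \tag{2}
$$

Here $Q_q,H_q\ge0$, $\sigma_q\ge0$, and the $w_i,\beta_i$ are independent standard Brownian motions. The social cost is $J_{\rm soc}=\sum_iJ_i$.

As in [1], agent $i\in\mathcal I_q$ observes $(x_j,w_j)$ for $j=i$ and for all $j\in\mathcal I_p$, $p\in\mathcal N_q$. Let $(\mathcal H^i_t)$ be the usual augmentation of the resulting filtration. The actuator noises $\beta_j$ are not reported.

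If all $\sigma_q=0$, this is the model of [1], with the control weights normalized to the identity. If all $\Sigma_q=0$, the $w_j$ are irrelevant and agents are monitored through their states alone. The hidden noise is isotropic in the normalized control coordinates, which is no restriction when $m=1$.

A *strategy* is a progressively measurable functional of the agent's observations, with at most linear growth in their running supremum. If $\sigma_q=0$, we also require it to be piecewise Lipschitz. This means that, on each interval of some finite partition of $[0,T]$, it is Lipschitz in the supremum norm among paths that agree up to the start of that interval. The constants and partitions are arbitrary and may depend on $N$.

Every strategy profile gives a solution of (1) that is unique in law and has finite costs. To see this, first set the controls of the clusters with $\sigma_q>0$ to zero and solve the Lipschitz equations interval by interval. Then restore these controls by Girsanov's theorem. The density is a martingale by the linear growth criterion [21, Cor. 3.5.16], applied conditionally on the initial states.

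### C. Main problems

**Definition 1.** A profile is an *$\varepsilon$-Nash equilibrium* if no agent can lower its cost by more than $\varepsilon$ by changing its own strategy. Let $W_N(\varepsilon)$ be the infimum of $J_{\rm soc}/N$ over these profiles.

**Problem (P1).** Find the limit of $W_N(\varepsilon)$ as $N\to\infty$ and then $\varepsilon\to0$.

**Problem (P2).** Construct $\varepsilon_N$-Nash equilibria, with $\varepsilon_N\to0$, that attain this limit.

We use three assumptions.

**(A1)** $N_q/N\to\pi_q>0$. The initial states are independent of each other and of the noises. In cluster $q$ they have a fixed common law with mean $\bar m_q$ and finite second moment.

**(A2)** Each $B_q$ has full column rank.

**(A3)** For each $q\in\mathcal V^\circ$ there is an edge $(p(q),q)$, lying on a directed cycle, such that $(Q_q+H_q)\Gamma_qB_{p(q)}\neq0$.

Assumption (A3) says that the predecessor $p(q)$ can affect the cost of cluster $q$. For scalar agents it reduces to $\Gamma_q\ne0$ and $Q_q+H_q>0$. It is not used in the lower bound.

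## III. The Limiting Problem

### A. Riccati equations and mean controls

Fix a cluster and omit its index. For a continuous path $z$, let $P$ and $S=S[z]$ solve

$$
\begin{aligned}
&\dot P+PA+A^TP+Q-PBB^TP=0, && P(T)=H,\\
&\dot S+(A-BB^TP)^TS+(PG-Q\Gamma)z=0, && S(T)=-H\Gamma z(T).
\end{aligned}
$$

Put $V(x;z)=x^TP(0)x+2S[z](0)^Tx+f[z]$, where

$$
f[z]=|\Gamma z(T)|_H^2+\int\Big(2S^TGz-|B^TS|^2+|\Gamma z|_Q^2+\operatorname{tr}\big[P(\Sigma\Sigma^T+\sigma^2BB^T)\big]\Big)dt .
$$

**Lemma 1.** *With $z=z_q$ and $S=S[z]$, the random variable inside the expectation in (2) equals*

$$
V(x_i(0);z)+\|u_i+B^T(Px_i+S)\|^2+2\int x_i^TP\,d\omega_i+2\int S^Td\omega_i, \tag{3}
$$

*where the last integral means $S(T)^T\omega_i(T)-\int\dot S^T\omega_i\,dt$. The same identity holds for a single agent facing a deterministic path $z$.*

*Proof.* Apply Itô's formula to $x_i^TPx_i$. Apply pathwise integration by parts to $2S^Tx_i$, which is legitimate although $S$ need not be adapted, because $S$ is continuously differentiable in time. Add the running cost and complete the square. ∎

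Thus $V(x;z)$ is the optimal cost against a deterministic $z$, attained by $u=-B^T(Px+S)$. It is nonnegative and convex in $z$. The quadratic form $f[z]-f[0]$ is also nonnegative, being the optimal noise-free cost from $x=0$.

For $a=(a_1,\dots,a_K)\in L^2(0,T;\mathbb R^{mK})$, let

$$
\dot{\bar x}_q=A_q\bar x_q+B_qa_q+G_q\bar z_q,\qquad \bar x_q(0)=\bar m_q,\qquad \bar z_q=K^{-1}\sum_pm_{qp}\bar x_p, \tag{4}
$$

and define, with $i\in\mathcal I_q$,

$$
V_q[a]=\mathbb E\,V_q(x_i(0);\bar z_q),\qquad h_q[a]=a_q+B_q^T\big(P_q\bar x_q+S_q[\bar z_q]\big).
$$

The map $V_q$ is continuous and convex, and $h_q$ is continuous and affine. A *mean field game equilibrium* is an $a$ with $h_q[a]=0$ for all $q$.

By (3), the feedback $a_q-B_q^TP_q(x_i-\bar x_q)$ costs $V_q[a]+\|h_q[a]\|^2$ against $\bar z_q$. This equals $\|a_q\|^2$ plus a convex function of $a$. Hence

$$
\mathcal J(a)=\sum_q\pi_q\big(V_q[a]+\|h_q[a]\|^2\big)
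$$

is strongly convex. Denote its minimizer by $a^*$ and its minimum by $\mathcal J^*$.

The number $\mathcal J^*$ is the limit of the optimal centralized cost per agent. The feedback above and the law of large numbers give the upper bound. Lemma 3 below, with $\delta_i=0$ and the full filtration, gives the lower bound.

### B. The enforcement cost

Let $\lambda=\phi/\bar\Phi$, so that $\lambda(\theta)=\mathbb E[X\mid X\ge\theta]$. Its derivative is

$$
\lambda'=\lambda(\lambda-\theta)=1-\operatorname{Var}(X\mid X\ge\theta)\in(0,1),
$$

and $\lambda$ maps $\mathbb R$ onto $(0,\infty)$. Define

$$
\psi(\lambda(\theta))=-\log\bar\Phi(\theta),\quad\psi(0)=0,\qquad
\varphi_\sigma(r)=\begin{cases}2\sigma^2\psi(r/\sigma),&\sigma>0,\\ r^2,&\sigma=0.\end{cases}
$$

**Lemma 2.** *The function $g=\psi^{-1}$ is increasing and concave, and on $(0,\infty)$*

$$
\kappa:=gg'\in(0,1),\qquad -gg''=1-\kappa. \tag{5}
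$$

*Consequently $\psi$ is convex. Moreover $\psi(r)=o(r)$ as $r\to0$, and*

$$
\frac{r^2}{2}<\psi(r)\le\frac{r^2}2+\log(2+\sqrt{2\pi}\,r)\quad(r>0),\qquad
\psi(r)=\frac{r^2}2+\log(\sqrt{2\pi}\,r)-1+o(1)\quad(r\to\infty). \tag{6}
$$

*Proof.* Since $(-\log\bar\Phi)'=\lambda$, at the point $-\log\bar\Phi(\theta)$ we have $g=\lambda$, $g'=\lambda-\theta$ and $g''=(\lambda'-1)/\lambda$. This gives (5).

With $r=\lambda(\theta)$ we get $\psi'(r)=1/(r-\theta)=r/\kappa$. This exceeds $r$, and it tends to zero as $\theta\to-\infty$.

Finally, $\psi(r)=\theta^2/2+\log(\sqrt{2\pi}\,r)$. If $\theta\ge0$ then $\theta<r$, and if $\theta<0$ then $\psi(r)\le\log2$. This proves the upper bound. The expansion follows from $\lambda(\theta)=\theta+\theta^{-1}+O(\theta^{-3})$. ∎

The convex program of the Introduction is

$$
W=\min_{a\in\mathcal A}\sum_q\pi_q\big(V_q[a]+\varphi_{\sigma_q}(\|h_q[a]\|)\big),\qquad
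\mathcal A=\{a:\ h_q[a]=0\text{ for }q\notin\mathcal V^\circ\}. \tag{7}
$$

If $q\notin\mathcal V^\circ$, then $\bar z_q$ depends only on clusters strictly upstream of $q$, and $h_q=0$ determines $a_q$ from them. Treating the strongly connected components in topological order shows that the closed affine set $\mathcal A$ is parametrized, freely and continuously, by $(a_q)_{q\in\mathcal V^\circ}$. The objective is continuous, convex and at least $\mathcal J$, so the minimum exists.

## IV. Necessary Conditions for Self-Enforcement

In this section (A1) and (A2) hold, and we fix a profile with $J_{\rm soc}\le C_0N$. Constants may depend on $C_0$ but not otherwise on the profile. The cost bound and Gronwall's inequality give

$$
\mathbb E\sup_t|z_q|^2+\operatorname{avg}_i\mathbb E\big(\|u_i\|^2+\sup_t|x_i|^2\big)\le C .
$$

Let $\bar a_q=\operatorname{avg}_i\mathbb Eu_i$. By linearity, $\mathbb Ex_q^K$ and $\mathbb Ez_q$ are the paths (4) associated with $\bar a$.

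Fix $q$ and omit it where possible. Put $S=S[z]$, $\tilde z=z-\mathbb Ez$ and $S_i(t)=\mathbb E[S(t)\mid\mathcal H_t^i]$, and define

$$
v_i=u_i+B^T(Px_i+S_i),\qquad \Xi_i=\|B^T(S-S_i)\|^2+f[\tilde z]-f[0],\qquad Y_i=\|v_i\|^2+\Xi_i .
$$

Then $\Xi_i\ge0$, $\operatorname{avg}_i\mathbb Ev_i=h_q[\bar a]$ and $\operatorname{avg}_i\mathbb EY_i\le C$.

Agent $i$ observes $z$ and knows $u_i$. If $\sigma>0$, (1) and (A2) therefore show that its own $\beta_i$ is an $(\mathcal H^i_t)$-Brownian motion. We identify $(\mathcal H_t^i)$-predictable processes with functionals of the observations. Changes on null sets do not affect the laws considered below.

### A. The influence of one agent

Suppose $\sigma>0$, and let $\delta_i$ be bounded and $(\mathcal H^i_t)$-predictable. Define $\rho_i$ by

$$
d\rho_i=\sigma^{-1}\rho_i\,\delta_i^Td\beta_i,\qquad\rho_i(0)=1 .
$$

If agent $i$ alone switches to $u_i+\delta_i$, the paths have law $\mathbb P^i=\rho_i(T)\mathbb P$. Under $\mathbb P^i$, the noise of that agent is $\tilde\omega_i=\omega_i-\int_0^\cdot B\delta_i\,dt$. If $\sigma=0$, we allow only $\delta_i=0$ and $\rho_i=1$.

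**Lemma 3.** *Suppose that $\rho_i\le2$ and $\mathbb E\|\delta_i\|^2\le4\sigma^2$ for all $i\in\mathcal I_q$. Then*

$$
\Big|\operatorname{avg}_i\Big(J_i(u_i+\delta_i,u_{-i})-V_q[\bar a]-\mathbb E\big[\rho_i(T)(\|v_i+\delta_i\|^2+\Xi_i)\big]\Big)\Big|\le CN^{-1/2}. \tag{8}
$$

*Proof.* Apply (3) under $\mathbb P^i$. The Itô integral has mean zero. Expand

$$
V(x;z)=V(x;\mathbb Ez)+2S[\tilde z](0)^Tx+L(\tilde z)+f[\tilde z]-f[0],
$$

where $L$ is a linear functional of norm at most $C$. The first term contributes $V_q[\bar a]$, since $\rho_i(0)=1$. Expand the square in (3) around $v_i+\delta_i$.

Since $\mathbb E\tilde z=0$, the expression in (8) is the sum of

$$
\begin{aligned}
R_1&=2\,\mathbb E\big[S[\tilde z](0)^T\operatorname{avg}_i(\rho_i(T)x_i(0)-\bar m)\big]+\mathbb E\big[L(\tilde z)\operatorname{avg}_i(\rho_i(T)-1)\big],\\
R_2&=2\,\mathbb E\big[S(T)^T\operatorname{avg}_i\rho_i(T)\tilde\omega_i(T)\big]-2\int\mathbb E\big[\dot S(t)^T\operatorname{avg}_i\rho_i(T)\tilde\omega_i(t)\big]dt,\\
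R_3&=2\int\mathbb E\big[S(t)^TB\operatorname{avg}_i(\rho_i(T)-\rho_i(t))(v_i+\delta_i)(t)\big]dt .
\end{aligned}
$$

For $R_3$ we used that $S(t)-S_i(t)$ and $\rho_i(T)-\rho_i(t)$ both have conditional mean zero given $\mathcal H^i_t$.

For $i\ne j$, the product $\rho_i\rho_j$ is a martingale. It is the density of the law in which both agents deviate. Under that law the initial states are still independent, and $\tilde\omega_i,\tilde\omega_j$ are independent and centered. Therefore each average in $R_1,R_2,R_3$ is an average of variables that are pairwise orthogonal in $L^2(\mathbb P)$.

Since $\rho_i\le2$, each such average has norm at most $CN^{-1/2}$. In $R_3$ the norm is taken in $L^2(dt\times\mathbb P)$. The factors multiplying the averages do not depend on $i$ and have bounded second moments. The Cauchy–Schwarz inequality completes the proof. ∎

Taking $\delta_i=0$ gives

$$
\big|\operatorname{avg}_iJ_i-V_q[\bar a]-\operatorname{avg}_i\mathbb EY_i\big|\le CN^{-1/2}. \tag{9}
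$$

### B. Incentives and the lower bound

Let $\sigma>0$, and let $M_i(t)=\mathbb E[Y_i\mid\mathcal H^i_t]$, in a càdlàg version. Define $Z_i$ by $d\langle M_i,\beta_i\rangle=Z_i\,dt$, and set

$$
e_i=v_i+Z_i/(2\sigma).
$$

The Kunita–Watanabe inequality gives $\|Z_i\|<\infty$ almost surely. The next lemma is the first-order condition of the agents.

**Lemma 4.** *Suppose that the profile is an $\varepsilon$-Nash equilibrium with $\varepsilon\le1$, and put $\varepsilon'=\varepsilon+N^{-1/2}$. Then*

$$
\operatorname{avg}_i\mathbb P\big(\|e_i\|^2>\sqrt{\varepsilon'}\big)\le C\sqrt{\varepsilon'} .
$$

*Proof.* Fix $\ell\ge1$. Take $\delta_i=-e_i\mathbf 1_{\{|e_i|\le\ell\}}$ until the time $\tau_i$ at which $\rho_i$ leaves $(1/2,2)$, and $\delta_i=0$ afterwards. Itô's isometry gives

$$
\frac{\mathbb E\|\delta_i\|^2}{4\sigma^2}\le\mathbb E(\rho_i(T)-1)^2\le\min\Big\{1,\frac{4\,\mathbb E\|\delta_i\|^2}{\sigma^2}\Big\}. \tag{10}
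$$

So Lemma 3 applies, uniformly in $\ell$.

The process $\rho_i$ is bounded, $M_i$ is uniformly integrable, and $|\delta_i^TZ_i|\le2\sigma(\ell^2+\ell|v_i|)$. Hence $\rho_iM_i-\langle\rho_i,M_i\rangle$ is a martingale, and

$$
\mathbb E\big[\rho_i(T)(\|v_i+\delta_i\|^2+\Xi_i)\big]-\mathbb EY_i
=\mathbb E\int\rho_i\big(\sigma^{-1}Z_i^T\delta_i+2v_i^T\delta_i+|\delta_i|^2\big)dt
=-\mathbb E\int\rho_i|\delta_i|^2dt .
$$

By (8), (9) and the equilibrium property, $\operatorname{avg}_i\mathbb E\|\delta_i\|^2\le C\varepsilon'$. By (10) and Chebyshev's inequality, $\operatorname{avg}_i\mathbb P(\tau_i<T)\le C\varepsilon'$.

On $\{\tau_i\ge T\}$ we have $\|\delta_i\|=\|e_i\mathbf 1_{\{|e_i|\le\ell\}}\|$. Apply Markov's inequality and let $\ell\to\infty$. ∎

The first-order condition forces the remaining cost of an agent to fluctuate in proportion to its effort. The remaining cost is also nonnegative. These two facts limit the effort.

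**Lemma 5.** *For every deterministic $k$ with $\|k\|=1$ and every $(\mathcal H^i_t)$-stopping time $\tau\le T$,*

$$
\mathbb E\int_0^\tau k^Tv_i\,dt\le\sigma\,g\Big(\frac{\mathbb EY_i}{2\sigma^2}\Big)+\mathbb E\int_0^\tau|k||e_i|\,dt .
$$

*Proof.* Write $v=v_i/\sigma$, $e=e_i/\sigma$ and

$$
D(t)=\frac1{2\sigma^2}\Big(M_i(t)-\int_0^t|v_i|^2ds\Big).
$$

Then $D\ge0$, its drift is $-|v|^2/2$, and $d\langle D,\beta_i\rangle=(e-v)dt$. In particular, its continuous quadratic variation grows at least at the rate $|v-e|^2$.

For $\iota>0$ put $s(t)=\big(\iota+\int_t^T|k|^2\big)^{1/2}$ and $U=s\,g(D+\iota)$. Since $g$ is concave, the jump corrections in Itô's formula are nonpositive. Thus $U+\int_0^\cdot F\,dt$ is a local martingale minus an increasing process, where by (5)

$$
F=\frac{|k|^2g}{2s}+\frac{s}{2g}\big(\kappa|v|^2+(1-\kappa)|v-e|^2\big)\ge0
$$

and $g,\kappa$ are evaluated at $D+\iota$. Convexity of the square and the arithmetic–geometric mean inequality give

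$$
F\ge\frac{|k|^2g}{2s}+\frac s{2g}|v-(1-\kappa)e|^2\ge|k|\,|v-(1-\kappa)e|\ge k^Tv-|k||e| .
$$

The process $U+\int_0^\cdot F\,dt$ is nonnegative, so it is a supermartingale. By Jensen's inequality,

$$
\mathbb E\int_0^\tau F\,dt\le\mathbb EU(0)\le\sqrt{1+\iota}\;g(\mathbb ED(0)+\iota).
$$

Let $\iota\to0$ and multiply by $\sigma$. ∎

**Theorem 1.** *Assume (A1) and (A2). Every $\varepsilon$-Nash equilibrium with $\varepsilon\le1$ and $J_{\rm soc}\le C_0N$ satisfies*

$$
\frac1{N_q}\sum_{i\in\mathcal I_q}J_i\ge V_q[\bar a]+\varphi_{\sigma_q}(\|h_q[\bar a]\|)-C(\varepsilon+N^{-1/2})^{1/4}\qquad\text{for all }q, \tag{11}
$$

$$
\|h_q[\bar a]\|^2\le\varepsilon\qquad\text{for }q\notin\mathcal V^\circ. \tag{12}
$$

*Proof.* Write $h=h_q[\bar a]$. If $\sigma=0$ or $h=0$, then (11) follows from (9), because $\operatorname{avg}_i\mathbb EY_i\ge\|h\|^2$.

Otherwise apply Lemma 5 with $k=h/\|h\|$ and

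$$
\tau_i=T\wedge\inf\Big\{t:\int_0^t|e_i|^2ds>\sqrt{\varepsilon'}\Big\}.
$$

The last term in that lemma is at most $\varepsilon'^{1/4}$. In addition,

$$
\mathbb E\int_{\tau_i}^Tk^Tv_i\,dt\le\big(\mathbb P(\tau_i<T)\,\mathbb E\|v_i\|^2\big)^{1/2}.
$$

Average over $i$, and use Lemma 4 and the concavity of $g$. This yields

$$
\|h\|\le\sigma\,g\Big(\frac{\operatorname{avg}_i\mathbb EY_i}{2\sigma^2}\Big)+C\varepsilon'^{1/4}.
$$

Since $\|h\|\le C$ and $\varphi_\sigma$ is Lipschitz on bounded sets, (9) gives (11).

For (12), let $q\notin\mathcal V^\circ$ and $i\in\mathcal I_q$. Put $\hat h_i=\mathbb Ev_i$, a bounded function of time, and solve

$$
\dot y=(A-BB^TP)y-B\hat h_i,\qquad y(0)=0 .
$$

Let agent $i$ deviate by feeding $x_i-y$ to its old strategy in place of $x_i$, and adding $-B^TPy-\hat h_i$ to the output. Then $x_i-y$ obeys the original closed-loop equation.

The clusters with a directed path to $q$ form an autonomous system that does not contain agent $i$. By uniqueness in law, $x_i-y$, $\omega_i$ and the observations from these clusters have the joint law that $x_i$, $\omega_i$ and those observations had before the deviation.

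In (3), the process inside the norm is shifted by $-\hat h_i$, and the other terms keep their expectations. The cost therefore falls by $\|\hat h_i\|^2$, so $\|\hat h_i\|^2\le\varepsilon$. Averaging over $i$ proves (12). ∎

## V. Asymptotically Optimal Self-Enforcing Controllers

From now on (A1)–(A3) hold. Call $a\in\mathcal A$ *regular* if it is continuously differentiable and $h_q[a](T)\neq0$ for all $q\in\mathcal V^\circ$. In that case $h_q[a]$ is continuously differentiable as well.

Regular elements are dense in $\mathcal A$. First approximate the free components by smooth ones. Then adjust their values at $T$ with smooth bumps of small $L^2$ norm. This works because $a\mapsto h[a]-a$ is continuous from $L^2$ to the supremum norm.

Fix a regular $a$, with associated $\bar x,\bar z,h$ and $S_q=S_q[\bar z_q]$. For large $N$ set

$$
\eta=N^{-1/12},\qquad\gamma=\eta^{1/3},\qquad\Lambda=\eta^{-2},\qquad T_0=T-(K+1)\eta .
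$$

### A. Individual quotas

For $q\in\mathcal V^\circ$ put $r_q=\|h_q\|$, $k_q=h_q/r_q$ and $c_q(t)=\int_t^T|k_q|^2$. Regularity gives $0<c_q(T_0)\le C\eta$. The *quota* of cluster $q$ is

$$
b_q=\sigma_q\lambda^{-1}(r_q/\sigma_q)\quad\text{if }\sigma_q>0,\qquad b_q=r_q\quad\text{if }\sigma_q=0 .
$$

Omitting the cluster index, define the *score* of a pair of paths $(x,w)$ by

$$
\xi[t;x,w]=\int_0^tk^T\Big\{B^+\big(dx-(Ax+G\bar z)ds-\Sigma\,dw\big)+B^T(Px+S)ds\Big\}.
$$

Since $k$ is continuously differentiable, this is a continuous affine functional of the paths in the supremum norm.

Each agent $j$ in cluster $q$ computes

$$
\dot y_q=A_qy_q+G_q(z_q-\bar z_q),\qquad y_q(0)=0,\qquad\chi_j=x_j-y_q .
$$

Thus $\chi_j$ solves (1) with $\bar z_q$ in place of $z_q$. If $q\in\mathcal V^\circ$, the agent also computes $\xi_j(t)=\xi[t;\chi_j,w_j]$. On $[0,T_0]$ it uses

$$
u_j=-B^T(P\chi_j+S)+v_j,\qquad
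v_j=\begin{cases}
0,&q\notin\mathcal V^\circ,\\
h_q,&q\in\mathcal V^\circ,\ \sigma_q=0,\\[2pt]
\dfrac{\sigma_q k_q}{\sqrt{c_q}}\,\lambda\Big(\dfrac{b_q-\xi_j}{\sigma_q\sqrt{c_q}}\Big),&q\in\mathcal V^\circ,\ \sigma_q>0 .
\end{cases} \tag{13}
$$

Then $d\xi_j=k^T(v_jdt+\sigma\,d\beta_j)$. On $[0,T_0]$, the variables $\chi_j$ and $\xi_j$ solve a Lipschitz equation driven only by $(x_j(0),w_j,\beta_j)$. They are therefore independent across the agents who follow (13), whatever the others do.

**Lemma 6.** *An agent in cluster $q$ who follows (13) satisfies $\mathbb Eu_j=a_q$ on $[0,T_0]$ and*

$$
\mathbb E\int_0^{T_0}|v_j|^2dt\le\varphi_{\sigma_q}(\|h_q\|).
$$

*If $q\in\mathcal V^\circ$, then also $\mathbb P(\xi_j(T_0)<b_q-\gamma/2)\le C\exp(-c\eta^{-1/3})$.*

*Proof.* It suffices for the first claim to show $\mathbb Ev_j=h_q$, since $\mathbb E\chi_j$ and $\bar x_q$ then solve the same linear equation. In the first two cases of (13), all claims are immediate. In the second case, note that $\xi_j(T_0)=r(1-c_q(T_0))\ge b-C\eta$.

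In the third case, let $\mathcal B$ be a standard Brownian motion, $X(t)=\int_0^tk^Td\mathcal B$ and $E=\{\sigma X(T)\ge b\}$. The conditional probability of $E$ at time $t$ is

$$
\bar\Phi\Big(\frac{b-\sigma X(t)}{\sigma\sqrt{c_q(t)}}\Big).
$$

By Girsanov's theorem, conditioning on $E$ gives $\mathcal B$ the drift $v_j/\sigma$ prescribed in (13), with $\sigma X$ in place of $\xi_j$. Hence, on $[0,T_0]$, the process $\beta_j+\int_0^\cdot v_j\,dt/\sigma$ has the law of $\mathcal B$ given $E$.

Gaussian regression gives

$$
\mathbb E\xi_j(t)=(1-c_q(t))\,\sigma\lambda(b/\sigma)=r\int_0^t|k|^2ds .
$$

Since $v_j$ is parallel to $k$, differentiation yields $\mathbb Ev_j=rk=h_q$.

The conditional law has density at most $1/\bar\Phi(b/\sigma)$ with respect to Wiener measure. Its relative entropy on $[0,T_0]$ is $\mathbb E\int_0^{T_0}|v_j|^2dt/(2\sigma^2)$, which is therefore at most $-\log\bar\Phi(b/\sigma)=\psi(r/\sigma)$.

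Finally, on $E$ the inequality $\sigma X(T_0)<b-\gamma/2$ forces $\sigma(X(T)-X(T_0))>\gamma/2$. This increment has unconditional variance at most $C\eta$, and $\gamma^2/\eta=\eta^{-1/3}$. ∎

### B. Distributed controllers

Divide $(T_0,T]$ into $K+1$ windows of length $\eta$. During these windows all agents of cluster $p$ apply a common control $\alpha_p$, defined below. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^m$.

1. *Review.* An agent $j$ in a cluster $q\in\mathcal V^\circ$ is *flagged* if $\xi[T_0;x_j,w_j]<b_q-\gamma$. Each cluster $p$ sets $\mu_p^1$ equal to the largest $q\in\mathcal N_p\cap\mathcal V^\circ$ that contains a flagged agent. If there is none, $\mu^1_p=0$.

2. *Relay.* In window $l\le K$, cluster $p$ applies $\alpha_p=\mu_p^l\mathbf e/\eta$. For each $p'\in\mathcal N_p$, it multiplies the increment of $x_{p'}^K$ over the window by $\mathbf e^TB_{p'}^+$ and rounds the result to the nearest element of $\{0,\dots,K\}$. It takes $\mu_p^{l+1}$ to be the maximum of these numbers and $\mu_p^l$.

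3. *Sanction.* For $q\in\mathcal V^\circ$, fix a unit vector $\nu_q$ with $(Q_q+H_q)\Gamma_qB_{p(q)}\nu_q\ne0$. In the last window, $\alpha_p=\Lambda\nu_q$ if $\mu_p^{K+1}=q\in\mathcal V^\circ$ and $p=p(q)$. Otherwise $\alpha_p=0$.

Together with (13), these rules define strategies in the sense of Section II. They use no communication other than the prescribed observations. The agents of a cluster agree on $\alpha_p$ because it depends only on the clusters in $\mathcal N_p$.

**Lemma 7.** *Let all agents except $i\in\mathcal I_q$ follow this controller.*

*(a) If $i$ follows it too, then $\mathbb E\sum_p\int_{T_0}^T|\alpha_p|^2dt\to0$ and $\mathbb E\sup_t|x^K-\bar x|^2\to0$.*

*(b) If $i$ uses any strategy with $J_i\le C_0$, then with probability at least $1-C\eta$ it is not flagged and $\sup_t|z_q-\bar z_q|\le C\gamma$.*

*Proof.* Extend $\alpha$ by setting it equal to $a$ on $[0,T_0]$. Let $\bar x^\alpha$ solve (4) with this random input, and put $\Delta=\sup_t|x^K-\bar x^\alpha|$.

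In both cases, the average control of each cluster $p$ differs from $\alpha_p$ by at most $CN^{-1/2}$ in $L^2(dt\times\mathbb P)$. On $[0,T_0]$ this follows from independence and Lemma 6. After $T_0$ only agent $i$ can contribute, and its contribution is at most $C(1+\Lambda)/N$. The averages of the noises and of the centered initial states are also of order $N^{-1/2}$. Hence $\mathbb E\Delta^2\le C/N$.

Let $\mathcal G$ be the event that $\Delta\le\gamma^2$ and that every agent with a quota has $\xi_j(T_0)\ge b-\gamma/2$, excluding $j=i$ in case (b). Chebyshev's inequality and Lemma 6 give

$$
\mathbb P(\mathcal G^c)\le C\eta^{10}.
$$

On $[0,T_0]$ we have $\bar x^\alpha=\bar x$, so $|y_p|\le C\Delta$. The score of $(x_j,w_j)$ thus differs from $\xi_j$ by at most $C\Delta$. For large $N$, none of the agents just listed is flagged on $\mathcal G$.

The relay inputs have integrals of norm at most $K^2$, so $|\bar x^\alpha|\le C$ up to time $T-\eta$. Each number rounded in step 2 therefore equals the transmitted integer plus $O(\eta+\Delta)$. All messages are decoded correctly on $\mathcal G$.

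In case (a), $\alpha=0$ after $T_0$ on $\mathcal G$. Hence $\mathbb E\int_{T_0}^T|\alpha|^2dt\le C\Lambda^2\eta^{10}\to0$, and both claims follow.

In case (b), if $\mathcal G$ holds and $i$ is not flagged, then again $\alpha=0$ after $T_0$. This gives $\sup_t|z_q-\bar z_q|\le C(\Delta+\eta)\le C\gamma$.

It remains to consider the event that $\mathcal G$ holds and $i$ is flagged. Then $q\in\mathcal V^\circ$ and all messages belong to $\{0,q\}$. The message $q$ travels along the cycle in (A3) and reaches $p=p(q)$ within $K$ windows. Only this cluster acts in the last window. Since $\Lambda\eta^2=1$,

$$
z_q(T-\eta+t)=K^{-1}m_{qp}\Lambda t\,B_p\nu_q+O(1),\qquad0\le t\le\eta .
$$

In particular $\int|z_q|dt\le C$. Therefore $\sup_t|x_i|\le C(1+\Theta)$, where

$$
\Theta=|x_i(0)|+\sup_t|\omega_i|+\|u_i\|,\qquad\mathbb E\Theta^2\le C .
$$

By the choice of $\nu_q$, the realized cost of agent $i$ on this event is at least

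$$
c\Lambda^2\eta^3-C(1+\Theta^2)=c/\eta-C(1+\Theta^2).
$$

Since $J_i\le C_0$, the event has probability at most $C\eta$. ∎

### C. Asymptotic optimality

**Theorem 2.** *Assume (A1)–(A3). For every $a\in\mathcal A$ there are $\varepsilon_N$-Nash equilibria, with $\varepsilon_N\to0$, whose mean controls converge to $a$ in $L^2$ and which satisfy*

$$
\max_q\max_{i\in\mathcal I_q}\big|J_i-V_q[a]-\varphi_{\sigma_q}(\|h_q[a]\|)\big|\to0 .
$$

*For regular $a$, the controller above has these properties.*

*Proof.* By density and a diagonal argument, it suffices to treat regular $a$. Convergence of the mean controls follows from Lemmas 6 and 7(a). Write $L_q=V_q[a]+\varphi_{\sigma_q}(\|h_q\|)$.

*Cost of compliance.* By Lemma 7(a), $J_i$ differs by $o(1)$ from the cost of a single agent who faces $\bar z_q$, uses (13) until $T_0$, and uses zero afterwards. By (3) and Lemma 6, the latter cost is at most

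$$
L_q+\mathbb E\int_{T_0}^T|B^T(P\chi+S)|^2dt\le L_q+C\eta,
$$

where $\chi$ is the state of that agent. These bounds are uniform in $i$.

*Cost of deviation.* Take any sequence of agents $i=i_N$ in a fixed cluster $q$, and any unilateral deviations with bounded costs. We claim that $\liminf_NJ_i\ge L_q$. Pass to a subsequence along which the lower limit is attained.

The bound on $\mathbb E\|u_i\|^2$ makes the laws of $(x_i(0),w_i,\beta_i,\int_0^\cdot u_i\,dt)$ tight, with the uniform topology on paths. By Lemma 7(b), $z_q\to\bar z_q$ uniformly in probability. Pass to a further subsequence that converges in law.

The state is a continuous function of these paths, and the cost is nonnegative and lower semicontinuous. The limit is therefore a system $(x,u,w,\beta)$ facing $\bar z_q$, whose cost is at most $\liminf J_i$. Independence of future noise increments from the past is preserved under weak limits. Thus $w$ and $\beta$ are Brownian motions in a filtration to which $u$ is adapted.

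By (3), the cost of the limit system is

$$
V_q[a]+\mathbb E\|v\|^2,\qquad v=u+B^T(Px+S).
$$

If $q\notin\mathcal V^\circ$, this proves the claim. If $q\in\mathcal V^\circ$, Lemma 7(b) and the continuity of the score give

$$
\int k^T(v\,dt+\sigma\,d\beta)\ge b\qquad\text{almost surely}. \tag{14}
$$

When $\sigma=0$, (14) implies $\|v\|^2\ge r^2$.

When $\sigma>0$, we use the standard consequence of Girsanov's theorem that the law of $\beta+\int_0^\cdot v\,dt/\sigma$ has relative entropy at most $\mathbb E\|v\|^2/(2\sigma^2)$ with respect to Wiener measure [22]. By (14), this law is carried by a set of Wiener measure $\bar\Phi(b/\sigma)$. Its entropy is therefore at least $-\log\bar\Phi(b/\sigma)=\psi(r/\sigma)$. Hence $\mathbb E\|v\|^2\ge\varphi_\sigma(r)$, and the claim follows.

The claim also applies to the compliant strategy, so $J_i\to L_q$ uniformly in $i\in\mathcal I_q$. A profitable deviation has bounded cost. The claim therefore shows that the largest gain from deviation tends to zero. ∎

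**Theorem 3.** *Assume (A1)–(A3). Then*

$$
\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}W_N(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}W_N(\varepsilon)=W,
$$

*with $W$ given by (7). The equilibria of Theorem 2 for a minimizer of (7) solve (P2).*

*Proof.* Theorem 2 gives $\limsup_NW_N(\varepsilon)\le W$ for each $\varepsilon>0$.

Conversely, take any sequence of $\varepsilon_N$-Nash equilibria with $N\to\infty$, $\varepsilon_N\to0$ and bounded cost per agent. Their mean controls are bounded in $L^2$. By (12), every weak limit point belongs to $\mathcal A$. The objective in (7) is convex and continuous, hence weakly lower semicontinuous. Summing (11) with weights $N_q/N$ gives $\liminf J_{\rm soc}/N\ge W$. ∎

We can now compare the best equilibrium with the social optimum and with the mean field game. Write $h_q^*=h_q[a^*]$. Call the graph *accountable* if every cluster with an outgoing edge lies on a directed cycle. Strongly connected graphs and undirected graphs are accountable.

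**Corollary 1.** *Assume (A1)–(A3).*

*(i) $W=\mathcal J^*$ if and only if $h_q^*=0$ for every cluster $q$ that is on no cycle or has $\sigma_q>0$.*

*(ii) Fix the weighted graph and let all $\sigma_q=0$. Then $W=\mathcal J^*$ for every choice of the remaining data if and only if the graph is accountable.*

*(iii) If the graph is accountable and all $\sigma_q=\sigma>0$, then*

$$
0\le W-\mathcal J^*\le2\sigma^2\log\Big(2+\frac{\sqrt{2\pi\mathcal J^*}}{\sigma}\Big).
$$

*As $\sigma\to0$ with the other data fixed,*

$$
W-\mathcal J^*=2\sigma^2\sum_{q:\,h_q^*\ne0}\pi_q\Big(\log\frac{\sqrt{2\pi}\,\|h_q^*\|}{\sigma}-1\Big)+o(\sigma^2).
$$

*(iv) If a mean field game equilibrium $a^0$ does not minimize $\mathcal J$ over $\mathcal A$, then $W<\mathcal J(a^0)$.*

*Proof.* Part (i) follows from the uniqueness of $a^*$ and the strict inequality in (6).

(ii) If $q$ has no outgoing edge, then $a_q$ enters $\mathcal J$ only through $\|h_q\|^2$, so $h_q^*=0$. On an accountable graph this gives $a^*\in\mathcal A$, and (i) applies.

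Conversely, let $q\notin\mathcal V^\circ$ have an outgoing edge $(q,p)$. Take scalar agents with $A=G=Q=0$ and $B=\Gamma=1$ in all clusters. Let $\bar m_q=1$ and let the other initial means vanish. Put $H_p=1$ and $H_{p'}=\iota$ for $p'\neq p$. At $\iota=0$,

$$
\mathcal J(a)=\sum_{p'}\pi_{p'}\|a_{p'}\|^2+\pi_p|\bar x_p(T)-\bar z_p(T)|^2+\text{const}.
$$

The residual $\bar x_p(T)-\bar z_p(T)$ is nonzero at $a=0$ and depends on $a_q$. Hence $h_q^*=a_q^*\ne0$. By continuity, $h_q^*\neq0$ for small $\iota>0$, and then (A3) holds. By (i), $W>\mathcal J^*$.

(iii) Evaluate (7) at $a^*\in\mathcal A$. The first bound follows from (6), Jensen's inequality and $\sum_q\pi_q\|h_q^*\|^2\le\mathcal J^*$.

The minimizer $a^*$ does not depend on $\sigma$, which enters $\mathcal J$ only through an additive constant. The same evaluation and (6) therefore give the expansion as an upper bound. Strong convexity of $\mathcal J$ then shows that minimizers of (7) converge to $a^*$ as $\sigma\to0$. Applying (6) at these minimizers, and discarding nonnegative terms, gives the matching lower bound.

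(iv) Move a distance $t$ from $a^0$ toward a point of $\mathcal A$ with smaller $\mathcal J$. Since $h[a^0]=0$, we have $\|h_q\|=O(t)$. Thus $\sum_q\pi_qV_q$ decreases by at least $ct$, while every enforcement term is $o(t)$ by Lemma 2. ∎

*Example.* Take one scalar cluster with $m_{11}=1$, $A=G=Q=\Sigma=0$, $B=H=T=1$, $\Gamma=-2$ and $x_i(0)=\bar m>0$. Then $P(t)=1/(2-t)$. For a given terminal mean $y$, the smallest possible $\|h\|$ is $|4y-\bar m|/\sqrt2$, so

$$
W=\sigma^2\log2+\min_y\Big\{\frac{(\bar m+2y)^2}2+\varphi_\sigma\Big(\frac{|4y-\bar m|}{\sqrt2}\Big)\Big\}.
$$

The social optimum has $y=\bar m/10$. The unique mean field game equilibrium has $y=\bar m/4$ and loses $0.225\,\bar m^2$ per agent. By (6), the best approximate equilibria lose at most $2\sigma^2\log(2+0.6\sqrt\pi\,\bar m/\sigma)$ in the limit.

For $\sigma=1$ and $\bar m=100$, the two losses are $2250$ and less than $9.4$. Thus, without the compactness assumed in [11], [12], approximate equilibria need not approach the mean field game equilibrium, even with nondegenerate noise and state observations only.

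## VI. Conclusion

Under (A1)–(A3), the best self-enforcing distributed cost is asymptotically the value of the convex program (7). The directed cycles decide which clusters can depart from selfish behavior, and the hidden noise sets the price of doing so. A single linear quota per agent, backed by sanctions, is asymptotically optimal among all strategies.

The results concern $\varepsilon$-Nash equilibria with vanishing $\varepsilon$. The constructed profiles are not claimed to be exact or subgame perfect equilibria, and their rarely used sanctions grow with $N$. Whether the same value is attained under these stronger notions remains open, as does the exact value for anisotropic hidden noise.
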